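# A multilevel continuation method for nonlinear receding horizon control with cost per sample sublinear in the number of grid points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Real-time algorithms for nonlinear receding horizon control usually evaluate the model at all $N$ grid points of the horizon in every sampling period. This paper determines how many evaluations are needed when the horizon is fixed, the sampling period equals the grid step, and the root mean square error in the input must be of the order of that step. We assume Lipschitz stage functions, a computable pointwise minimizer of the Hamiltonian, and a regular solution branch that moves at bounded speed and is known approximately at the initial time. Convex input constraints are allowed, but hard state constraints are not. A randomized multilevel continuation method then needs only $O(N^{1/2})$ evaluations in every period, however irregularly the data depend on time. It needs $O(N^{1/3})$ if that dependence is Lipschitz, and $O(1)$ if the stage functions also have Jacobians that are Lipschitz in all variables. These orders are optimal among algorithms whose number of evaluations is independent of the state dimension. In the first two cases, every deterministic algorithm of this kind needs order $N$.

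*Keywords:* Receding horizon control; Real-time optimization; Continuation method; Multilevel method; Computational complexity

## 1. Introduction

Receding horizon control (model predictive control) asks for the solution of an optimal control problem at every sampling time, so its use is limited by the work that fits into one sampling period. The continuation/GMRES method (C/GMRES) of Ohtsuka (2004) reduces this work by following the solution in time instead of recomputing it. One update integrates the state and costate equations a fixed number of times. Its cost is therefore proportional to the number $N$ of grid points on the horizon.

The question addressed here is whether this linear cost is necessary. It is shared by the real-time iteration (Diehl, Bock, & Schlöder, 2005) and by other schemes that perform a few optimization steps per sample (Graichen & Kugi, 2010; Liao-McPherson, Nicotra, & Kolmanovsky, 2020). Parallel algorithms shorten the delay but do not reduce the total work (Nielsen & Axehill, 2014). High-order or nonuniform grids use fewer stages when the data are smooth in time or the sensitivity decays along the horizon (Dontchev, Hager, & Veliov, 2000; Shin & Zavala, 2023).

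The closest idea in control is the multi-level iteration of Bock, Diehl, Kostina, and Schlöder (2007), which refreshes function values and derivatives at different rates. Frey, Nurkanović, and Diehl (2024) give local error bounds for it. Each refresh covers the whole horizon, and the cheapest level reuses stored matrices. Such devices can save much work on smooth problems of small dimension. However, we know of no result that determines the necessary work per sample as a function of $N$, or that guarantees first-order accuracy with sublinear work for nonsmooth problems and arbitrary preview data.

This paper gives both results for a fixed horizon and a regular solution branch, with the sampling period equal to the grid step. Several continuation processes run at once. The slowest visits every stage. Each faster one uses a more recent measurement and visits a few stages, only to estimate what has changed since the result of the next slower one. With random stages, $O(\sqrt N)$ evaluations per sample give first-order accuracy when the solution moves at bounded speed, and a constant number suffices for smooth problems. The budget holds at every sample, and the error bound is uniform in time and valid in closed loop. We also prove lower bounds for all algorithms whose budget is independent of the state dimension. The bounds match for every Hölder exponent, up to one, of the data and of the solution branch, except for logarithmic factors in borderline cases.

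The ingredients have precedents outside control. Rare visits to fine grids appear in parabolic multigrid (Brandt & Greenwald, 1991). Multilevel sampling was developed for parametric integrals and initial value problems (Heinrich & Sindambiwe, 1999; Daun & Heinrich, 2014), and our exponent $1/3$ corresponds to the known rate for Lipschitz integrands with one parameter. Sampled differences from a stored reference are standard in finite-sum optimization (Johnson & Zhang, 2013; Fang, Li, Lin, & Zhang, 2018; Mavrothalassitis, Skoulakis, Dadi, & Cevher, 2024) and in dynamic estimation (Gokhale, Khodak, & Silwal, 2026), where Woodruff, Zhang, and Zhang (2022) arrange them in a binary tree. The additional difficulty here is that the sampled quantities depend on the solution of a nonlinear boundary-value problem on a moving window. Sampling errors feed back into later samples, both through the iteration and through the plant.

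Sections 2 and 3 state the problem and the measure of cost. Section 4 describes the method, and Section 5 states the two main theorems. Section 6 proves the lower bounds by examples, and Section 7 concludes. The upper bounds are proved in the Appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For a sequence $y$ on a grid of step $h$, we write $\|y\|_\infty:=\max_i\|y_i\|$, $\|y\|_1:=h\sum_i\|y_i\|$ and $\|y\|_2^2:=h\sum_i\|y_i\|^2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, on time, or on the dimensions.

## 2. Receding horizon control problem

Consider the model $\dot x=f(x,u,t)$, where $x\in\mathbb R^n$ and $u$ lies in a nonempty closed convex set $\Omega(t)$. At time $t$ the state is measured, and the input over the horizon is chosen to minimize

$$J=\varphi(x(t+T),t+T)+\int_t^{t+T}L(x(t'),u(t'),t')\,\mathrm dt'.$$

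Only its initial value is applied. The explicit dependence on time represents preview data, such as a reference, a price or a road profile. The plant may differ from the model, so future measurements are unknown. The length $T$ is fixed, and we scale time so that $T=1$.

## 3. Discretized problem

Let $h:=1/N$ be both the grid step and the sampling period. A subscript $i$ on the data refers to time $ih$. At sample $l$, the measured state is $\xi_l$ and the stages on the horizon are $I_l:=\{l,\dots,l+N-1\}$. The problem is to minimize

$$J=\varphi_{l+N}(x_{l+N})+h\sum_{i\in I_l}L_i(x_i,u_i)$$

subject to $x_l=\xi_l$, $x_{i+1}=x_i+hf_i(x_i,u_i)$ and $u_i\in\Omega_i$.

Put $H_i:=L_i+\lambda^{\mathrm T}f_i$. An input sequence $U=(u_i)_{i\in I_l}$ determines $z(U)=(x,\lambda)$ through

$$x_j=\xi_l+h\sum_{i=l}^{j-1}f_i(x_i,u_i),\tag{1}$$

$$\lambda_j=\nabla\varphi_{l+N}(x_{l+N})+h\sum_{i=j}^{l+N-1}\nabla_xH_i(x_i,\lambda_{i+1},u_i),\tag{2}$$

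for $l\le j\le l+N$. Let $F(U)$ have the components $\nabla_uH_i(x_i,\lambda_{i+1},u_i)$, so that $F=h^{-1}\nabla_UJ$. Let $\Pi_i$ be the projection onto $\Omega_i$, and let $\Pi$ apply these projections stagewise. For any $\eta>0$, the first-order condition is

$$U=\Pi(U-\eta F(U)).\tag{3}$$

Without input constraints this is the equation $F=0$ traced by C/GMRES. Equality constraints can be included by appending their multipliers to $u$ and the corresponding terms to $L$.

The data also include a map $\pi_i(x,\lambda)\in\Omega_i$ that recovers the input of the traced solution from $x_i$ and $\lambda_{i+1}$. Normally it is the minimizer of $H_i$ over $\Omega_i$. For an input-affine model with a diagonal quadratic input cost and box constraints, it is a saturation function. One *stage evaluation* is the computation of

$$g_i(x,\lambda,u):=\big(f_i,\ \nabla_xH_i,\ \nabla_uH_i,\ \nabla\varphi_{i+1}(x),\ \Pi_i(u),\ \pi_i(x,\lambda)\big)$$

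for one stage and one argument. These maps are taken to be defined for all arguments.

An algorithm has *budget* $W$ if it makes at most $W$ stage evaluations at each sample $l\ge1$ before the next measurement arrives. At sample $0$ it may make some finite number $W_0$ of evaluations. Both numbers may depend on $N$, but not on the dimensions. The input that the algorithm returns at sample $l$ is denoted by $u_{(l)}$.

## 4. Multilevel continuation method

### 4.1. Fixed-point iteration

We first need an iteration in which the stages interact only through cumulative sums. Depending on which regularity condition of Section 5.1 holds, let

$$\Gamma(U):=U-\eta\big(F(U+F(U))-F(U)\big),\tag{4a}$$

$$\Gamma(U):=\Pi(U-\eta F(U)).\tag{4b}$$

Given a guess $z=(x,\lambda)$, define an approximation $\tilde z(U)$ of $z(U)$ as follows. Substitute $q'$ times into the right-hand side of (1), starting from $x$. Then, with the resulting state, substitute $q'$ times into the right-hand side of (2), starting from $\lambda$.

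The map $\Phi_l$ takes $z$, forms $u_i=\pi_i(x_i,\lambda_{i+1})$, applies $\Gamma$ a total of $q$ times with $\tilde z(\cdot)$ in place of $z(\cdot)$, and returns $\tilde z$ of the final input sequence. The integers $q$ and $q'$ will be independent of $N$.

Thus $\Phi_l$ consists of a fixed number of *sweeps*. It keeps a list $Y$ of trajectories, which initially contains $x$ and $\lambda$. Write $Y_{[i]}:=(Y_i,Y_{i+1})$. Each sweep forms a signal $w_i=G_i(Y_{[i]})$ and appends one of the trajectories

$$y_j=\xi_l+h\sum_{i=l}^{j-1}w_i,\qquad y_j=\nabla\varphi_{l+N}(\bar y_{l+N})+h\sum_{i=j}^{l+N-1}w_i,\tag{5}$$

where $\bar y$ is an earlier member of the list. The function $G_i$ depends on the sweep but not on $l$. It is a fixed composition of linear maps and components of $g_i$, because every intermediate input $u_i$ can be recomputed from $Y_{[i]}$.

### 4.2. Sampled sweeps

A *node* is one execution of $\Phi_t$, for some sample $t$, in which each signal $w$ in (5) is replaced by a surrogate $\hat w$. In an *exact* node, $\hat w=w$. A node starts from the output of an earlier node, called its *parent*. That output is restricted to indices at least $t$ and continued by its last value up to $t+N$.

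**Algorithm 1** (Sampled node). Let $t\ge t'\ge t''$ be the times of the node, its parent and its grandparent, and let $m$ be a positive integer.

(1) Cut $I_t$ into the three pieces $I_t\cap I_{t''}$, $(I_t\cap I_{t'})\setminus I_{t''}$ and $I_t\setminus I_{t'}$. Divide each piece into $m$ consecutive blocks whose lengths differ by at most one, or into single stages if it has fewer than $m$ stages.

(2) Perform the sweeps of $\Phi_t$ in order. In each, let $w'$ and $\hat w'$ be the signal and the surrogate of the same sweep in the parent, extended by zero beyond $I_{t'}$. Choose a stage $\iota(B)$ in every block $B$, and set

$$\hat w_i:=\hat w'_i+w_{\iota(B)}-w'_{\iota(B)}\qquad(i\in B).\tag{6}$$

In the *deterministic* version, $\iota(B)$ is the first stage of $B$. In the *randomized* version it is uniformly distributed on $B$, independently for every block, sweep and node.

No sequence of length $N$ is written out in Algorithm 1. A surrogate is the array stored by the nearest exact ancestor, plus one piecewise constant correction for each sampled node since then. Each node stores its corrections, their running sums, and the boundary values in (5). An entry of a trajectory is then available in a bounded number of vector operations per ancestor, and a sampled node needs $O(m)$ stage evaluations.

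### 4.3. Combination of continuation and sampling

There are levels $k=0,\dots,\bar k$. Level $k$ has a node $(k,t)$ for each multiple $t\ge0$ of $2^k$.

Nodes of the top level $\bar k$ are exact, and each is the parent of the next. For $k<\bar k$, the node $(k,t)$ is sampled with $m=m_k$. Its parent is $(k+1,t')$, where $t'$ is the largest nonnegative multiple of $2^{k+1}$ with $t'+2^{k+1}\le t$, or $t'=0$ if there is none. In all cases $t-t'\le3\cdot2^k$.

**Algorithm 2** (Multilevel continuation).

(1) At sample $0$, apply $\Phi_0$ exactly $\lceil\log_2N\rceil+1$ times to an initial guess. Regard the last application as a top node and as the parent of $(\bar k,0)$. Compute all nodes $(k,0)$.

(2) At each sample $l\ge1$, measure $\xi_l$ and release the nodes with time $l$. Spend up to $W$ evaluations on unfinished nodes, giving priority to lower levels.

(3) At each sample $l\ge0$, take the entry $\lambda_{l+1}$ of the output of $(0,l)$. Project it onto the ball of radius $r_0$ around the same entry of its nearest top ancestor. With the result $\bar\lambda$, apply $u_{(l)}:=\pi_l(\xi_l,\bar\lambda)$.

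The parameters are listed in Appendix A. The budget is chosen so that $(k,t)$ is finished before sample $t+2^k$, which makes every parent available in time.

## 5. Error and cost analysis

### 5.1. Assumptions

Fix $M,K\ge1$, $\alpha\in[0,1]$ and $\theta\in(0,1]$. Let $\mathscr D$ be the set of $\zeta=(x,\lambda,u)$ whose three components have norm at most $M+1$.

**Assumption 1.** At every sample $l$, Eq. (3) has a designated solution $U^*(l)$, with trajectory $z^*(l)$, such that $u_i^*=\pi_i(x_i^*,\lambda_{i+1}^*)$ and $\|x_i^*\|,\|\lambda_i^*\|,\|u_i^*\|\le M$. At all common indices $i$,

$$\|z_i^*(l)-z_i^*(l')\|\le M(|l-l'|h)^\theta.$$

**Assumption 2.** For $\zeta,\zeta'\in\mathscr D$ and all stages $i,j$, we have $\|g_i(\zeta)\|\le K$ and

$$\|g_i(\zeta)-g_j(\zeta')\|\le K\big(\|\zeta-\zeta'\|+(|i-j|h)^\alpha\big),\tag{7}$$

where the last term is zero for $i=j$.

**Assumption 3.** The Jacobians $Dg_i$ exist on $\mathscr D$ and also satisfy (7).

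**Assumption 4.** Either (a) holds at all samples, or (b) does:

(a) Assumption 3 holds, each $\Omega_i$ is the whole input space, and $\|F_U(U^*)^{-1}\|\le M$.

(b) $(F(U)-F(U^*))^{\mathrm T}(U-U^*)\ge\|U-U^*\|^2/M$ for all admissible $U$ with $\|U-U^*\|_\infty\le1/M$.

We speak of the *general case* when Assumptions 1, 2 and 4 are imposed, and of the *smooth case* when Assumption 3 is imposed as well. The general case permits input saturation, with no condition on the active set, and penalties whose gradients are merely Lipschitz.

For $\theta=1$, Assumption 1 is the usual premise of continuation, namely a bounded solution that moves at bounded speed. Smaller values allow rougher measurements. The state $\xi_l$ may depend on all earlier inputs, and the assumptions are then required for every realization. For $\alpha=0$, the data at different stages may be unrelated. Time-invariant problems have $\alpha=1$.

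Assumption 4(a) is the nonsingularity condition of Ohtsuka (2004), and 4(b) is a local coercivity condition. Convexity is not required. Nor is any counterpart of the hypothesis, made in the analysis of C/GMRES, that the linear solver reaches a given tolerance.

### 5.2. Main results

Put $\sigma:=0$ for deterministic algorithms and $\sigma:=1/2$ for randomized ones. Define

$$\begin{aligned}&\text{general case:}&&\gamma:=\sigma/\theta,&&N_*:=N^{\theta/\max\{\theta,\ \alpha+\sigma\}},\\&\text{smooth case:}&&\gamma:=(\alpha+\sigma)/\theta,&&N_*:=N,\end{aligned}$$

and

$$W_*:=\begin{cases}N_*^{1-\gamma}&(\gamma<1),\\(\log N)^{1+1/\theta}&(\gamma=1),\\1&(\gamma>1).\end{cases}$$

The target accuracy is $h^\theta$, the order by which Assumption 1 lets the solution move in one period.

**Theorem 5.** *In the general case and in the smooth case, there are positive constants $r$, $N_0$, $C$ and $C_p$, depending only on $M,K,\alpha,\theta$ and, for $C_p$, on $p$, with the following property. Let $N\ge N_0$, and let the initial guess be within $r$ of $z^*(0)$ in the maximum norm. Then Algorithm 2 runs with $W_0\le CN\log N$ and budget $W\le CW_*$, and it uses at most $CW_*\log N$ vector operations at each sample $l\ge1$. Its inputs are admissible, and*

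$$\big(\mathbb E\|u_{(l)}-u_l^*(l)\|^p\big)^{1/p}\le C_ph^\theta\qquad\text{for all }l\ge0,\ p\ge1.$$

*If $\gamma<1$, the error is also at most $CW_*^{-\theta}$ for every realization.*

The proof is given in Appendix B. The next theorem shows that no algorithm does better, even with unlimited memory and arithmetic.

**Theorem 6.** *Let $\gamma<1$, and let $M$ and $K$ exceed a sufficiently large absolute constant. For every $A>0$ there are $c_A>0$ and $N_A$ such that the following holds for $N\ge N_A$. Consider any algorithm, deterministic if $\sigma=0$, with budget $W\le c_AW_*$ and arbitrary finite $W_0$, both independent of the dimensions. Then there are a problem and a sequence of measurements in the case considered, and a sample $l$, such that*

$$\big(\mathbb E\|u_{(l)}-u_l^*(l)\|^2\big)^{1/2}>Ah^\theta.$$

*This holds even if $z^*(0)$ is given. The problem has linear dynamics and is strongly convex in $U$. In the smooth case its cost is quadratic.*

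Table 1 lists the resulting orders for $\theta=1$. Its first row shows that the linear cost of C/GMRES is unavoidable for deterministic algorithms when the preview data are arbitrary, even on linear-quadratic problems. For $\theta<1/2$, Theorem 5 gives a constant randomized budget for every problem in the general case.

**Table 1.** Order of the least budget for accuracy $O(h)$ when $\theta=1$. The two logarithmic entries are upper bounds only.

| Time dependence | General, deterministic | General, randomized | Smooth, deterministic | Smooth, randomized |
|---|---|---|---|---|
| $\alpha=0$ | $N$ | $N^{1/2}$ | $N$ | $N^{1/2}$ |
| $0<\alpha<1/2$ | $N$ | $N^{1/2}$ | $N^{1-\alpha}$ | $N^{1/2-\alpha}$ |
| $\alpha=1/2$ | $N$ | $N^{1/2}$ | $N^{1/2}$ | $\le\log^2N$ |
| $1/2<\alpha<1$ | $N$ | $N^{1/(1+2\alpha)}$ | $N^{1-\alpha}$ | $1$ |
| $\alpha=1$ | $N$ | $N^{1/3}$ | $\le\log^2N$ | $1$ |

## 6. Worst-case examples

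### 6.1. Common structure

Let $x=(a,b)$ with $a\in\mathbb R^d$ and $d:=2W_0+1$. Take no input constraints, and put

$$f_i=(0,u),\qquad\varphi_i=0,\qquad L_i=\tfrac12\|u\|^2+\psi_i(a,b).$$

Then $\pi_i$ is minus the costate of $b$. For an integer $1\le P\le N$ and a coordinate vector $v\in\mathbb R^d$, let

$$\xi_l:=\big((\min\{l,P\}h)^\theta v,\ 0\big),\qquad\delta:=(Ph)^\theta.$$

The evaluations at sample $0$ are made without knowledge of $v$.

In both examples below, $\nabla\psi_i$ vanishes at the origin and has an absolute Lipschitz constant. Moreover, $\nabla_b\psi_i$ does not depend on $b$ in the range visited by the solution. Hence $z^*(0)=0$ and

$$u_j^*(l)=-h\sum_{i=j+1}^{l+N-1}\nabla_b\psi_i(\xi_l).\tag{8}$$

The state $b$ and the costate of $a$ follow by two further summations. All these quantities are bounded and change by at most $C(\|\xi_l-\xi_{l'}\|+|l-l'|h)$ between samples. Thus Assumption 1 holds.

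We shall show that, if $WP\le m/4$, then some instance satisfies

$$\big(\mathbb E\|u_{(P)}-u_P^*(P)\|^2\big)^{1/2}\ge c\,\delta m^{-\gamma\theta},\tag{9}$$

with an absolute constant $c$. In the smooth case $m:=N\ge8$. In the general case $m$ is any integer with $4\le m\le N/4$ and $\delta m^\alpha\le1$. For randomized algorithms it suffices to fix their random choices and bound the mean square error over a random instance.

### 6.2. Linear-quadratic problem

Let $b,u\in\mathbb R^d$ and $\psi_i:=h^\alpha b^{\mathrm T}R_ia$, where $\|R_i\|\le1$ and $R_i=0$ unless $P<i<P+N$. Assumptions 2 and 3 hold, and Assumption 4 holds because $F_U=I$. An evaluation at stage $i$ reveals only $R_ia$ and $R_i^{\mathrm T}b$, while

$$u_P^*(P)=-\delta h^{1+\alpha}\sum_{P<i<P+N}R_iv.$$

For $\sigma=1/2$, take these $R_i$ independent and uniformly distributed on the orthogonal group, and take $v$ uniformly among the coordinate vectors. Let $V_i$ be the span of the vectors $a$ and $R_i^{\mathrm T}b$ from the evaluations at stage $i$ up to sample $P$. Let $V_i^0$ be the same span after sample $0$.

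Given $v$ and all answers, the $R_i$ remain independent. Each is known on $V_i$ and is a uniformly distributed isometry from $V_i^\perp$ onto $(R_iV_i)^\perp$. This follows from orthogonal invariance, by induction on the revealed products. The trace of the conditional covariance of $\sum R_iv$ is therefore

$$S:=\sum_{P<i<P+N}\operatorname{dist}(v,V_i)^2.$$

At most $WP$ stages have $V_i\ne V_i^0$. The spaces $V_i^0$ are independent of $v$, and their dimensions sum to at most $2W_0$. Consequently

$$\mathbb ES\ge N-1-WP-2W_0/d\ge N/2.\tag{10}$$

The mean square error is at least $\delta^2h^{2+2\alpha}N/2$, which proves (9).

For $\sigma=0$, run the algorithm with all $R_i=0$, and let $V_i$ be the span of the arguments $a$ and $b$ used at stage $i$. The count (10) gives a vector $v$ with $S\ge N/2$. The answers are unchanged if each $R_i$, $P<i<P+N$, is replaced by the projector onto $V_i^\perp$, or each by the negative of that projector. The two optimal inputs differ by at least $2\delta h^{1+\alpha}S\ge\delta h^\alpha$. One of these instances satisfies (9).

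### 6.3. Problem with a Lipschitz cost gradient

This example uses the classical device of disjoint bumps with unknown signs (see Novak, 1988). Let $b$ and $u$ be scalars. Fix a smooth function $\phi$ with $0\le\phi\le1$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Fix a smooth compactly supported $\chi$ with $\chi(s)=s$ for $|s|\le1$, and put $\omega(y):=\phi(1/2+9\|y\|^2)$. Define

$$\psi_i(a,b):=c_0\delta^2\chi(b/\delta)\sum_{j=0}^{m-1}\sum_{v'}\varepsilon_{jv'}\,\phi\big(m(i-P)h-j\big)\,\omega(a/\delta-v').$$

Here $v'$ runs over the coordinate vectors, $\varepsilon_{jv'}\in\{-1,0,1\}$, and $c_0\le1$ is a small absolute constant.

The terms have disjoint supports, so an evaluation reveals at most one coefficient. The Hessian of $\psi_i$ is bounded by $Cc_0$, and

$$\|\nabla\psi_i-\nabla\psi_{i'}\|\le C\delta\min\{1,m|i-i'|h\}\le C(|i-i'|h)^\alpha.$$

Thus Assumption 2 holds. For small $c_0$, the map $F(U)-U$ has Lipschitz constant at most $1/2$, which gives strong convexity and Assumption 4(b). The inputs (8) keep $|b_i|\le\delta$, as was required in Section 6.1. At sample $P$,

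$$u_P^*(P)=-c_0\delta\sum_{j=0}^{m-1}\varepsilon_{jv}\mu_j,\qquad\mu_j:=h\sum_{i=1}^{N-1}\phi(mih-j)\ge\frac1{4m}.$$

Take $v$ uniformly at random. The expected number of revealed coefficients among the $m$ in this sum is at most $W_0/d+WP\le m/2$.

For $\sigma=1/2$, let the coefficients be independent random signs. Those not revealed remain independent random signs given the answers. Hence the mean square error is at least $(c_0\delta/(4m))^2m/2$.

For $\sigma=0$, run the algorithm with zero coefficients, and choose $v$ for which at least $m/2$ of them are not revealed. Set these all to $1$ or all to $-1$. The answers do not change, and one of the two errors is at least $c_0\delta/8$. This proves (9) for both values of $\sigma$.

**Proof of Theorem 6.** Choose $A'\ge1$ with $c(A')^\theta>A$, where $c$ is the constant in (9), and put $P:=\lceil A'm^\gamma\rceil$. The right-hand side of (9) then exceeds $Ah^\theta$. In the smooth case, $P\le N$ for large $N$ because $\gamma<1$.

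In the general case, take $m:=\lfloor\epsilon N_*\rfloor$ with $0<\epsilon\le1/4$. Since $N_*^{\alpha+\sigma}\le N^\theta$,

$$\delta m^\alpha\le(2A')^\theta m^{\alpha+\sigma}h^\theta\le1$$

for small $\epsilon$ if $\alpha+\sigma>0$, and for large $N$ otherwise. This also gives $P\le N$.

In both cases, $WP\le m/4$ holds whenever $W\le m^{1-\gamma}/(8A')$. The last quantity is at least $c_AW_*$. $\square$

The bound of this subsection remains valid if an evaluation returns derivatives of every order, since it still reveals at most one coefficient. For $\alpha=1$ it also holds for time-invariant problems. To see this, replace $(i-P)h$ by an additional state $\tau$ with $\dot\tau=1$ and measured value $0$. The Hessian of $\psi$ stays bounded because $\delta m\le1$.

## 7. Conclusions

For a fixed horizon and a regular solution branch, the number of stage evaluations per sample needed to trace the receding horizon control law has been determined up to a constant factor, apart from logarithms when $\gamma=1$. When the solution moves at bounded speed and the preview data are arbitrary, the answer is $N$ for deterministic algorithms and $\sqrt N$ for randomized ones. For smooth problems with Lipschitz time dependence, a constant number of randomized evaluations suffices. This is the order of one simulation step of the model.

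The results are asymptotic in $N$. Their constants can grow exponentially with the Lipschitz constant and the horizon length, and no speedup is claimed for a particular small $N$. In the smooth case the lower bound relies on a large dimension, so it does not restrict methods that form Jacobians of small systems. Hard state constraints, jumps between solution branches and closed-loop stability have not been treated.

## Appendix A. Parameters of the method

The numbers $\eta$, $q$ and $q'$ are fixed in Lemma B.1. Put

$$\delta_k:=(2^kh)^\theta,\qquad\beta:=2/(1+\gamma).$$

If $\gamma<1$, let $P_*:=N_*^\gamma$, $\bar k:=\lfloor\log_2(N/W_*)\rfloor$, and

$$m_k:=\begin{cases}\lceil N_*(2^k/P_*)^\beta\rceil&(2^k<P_*),\\\lceil N_*(2^k/P_*)^{1/2}\rceil&(2^k\ge P_*).\end{cases}$$

If $\gamma\ge1$, let $\bar k:=\lfloor\log_2(c_1N)\rfloor$ with a small constant $c_1$, and

$$m_k:=\lceil2^k\bar k^{1/\theta}\rceil\quad(\gamma=1),\qquad m_k:=\lceil2^{\beta k}\rceil\quad(\gamma>1).$$

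For $\gamma<1$ we have $\delta_{\bar k}\le W_*^{-\theta}\to0$. Thus in every case $\delta_{\bar k}$ can be made as small as required, by the choice of $N_0$ and $c_1$. Finally, $r_0:=C_0\delta_{\bar k}$ with a constant $C_0$ fixed in Appendix B.3.

## Appendix B. Proof of Theorem 5

### B.1. Analysis of the fixed-point iteration

**Lemma B.1.** *Use (4a) or (4b) according to Assumption 4. There are $\eta$, $q$, $q'$ and $r\in(0,1]$, depending only on $M$ and $K$, such that for large $N$,*

$$\|\Phi_l(z)-z^*(l)\|_\infty\le\tfrac14\|z-z^*(l)\|_\infty\quad\text{whenever}\quad\|z-z^*(l)\|_\infty\le r.$$

**Proof.** For $U$ and $V$ near $U^*$ in the maximum norm, the discrete Gronwall inequality keeps the trajectories in $\mathscr D$ and gives

$$\|z(U)-z(V)\|_\infty\le C\|U-V\|_1\le C\|U-V\|_2.\tag{B.1}$$

Hence $F$ is Lipschitz there in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Write $e:=U-U^*$, and take $\eta\le1/(2K)$.

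In case (b), perturb $U^*$ at stage $i$ only. By (B.1), the trajectory changes by at most $Ch\|e_i\|$. For large $N$, Assumption 4(b) therefore yields

$$e_i^{\mathrm T}\big(\nabla_uH_i(x_i^*,\lambda_{i+1}^*,u_i)-\nabla_uH_i(x_i^*,\lambda_{i+1}^*,u_i^*)\big)\ge\|e_i\|^2/(2M).$$

Now let $U$ be any admissible sequence near $U^*$, and put $e^+:=\Gamma(U)-U^*$. Projections are nonexpansive. Expanding squares, once for the whole sequence and once for each stage, we obtain for small $\eta$ a constant $\kappa<1$ with

$$\|e^+\|_2\le\kappa\|e\|_2,\qquad\|e^+\|_\infty\le\kappa\|e\|_\infty+C\|e\|_2.\tag{B.2}$$

The last term accounts for the change (B.1) of the trajectory.

In case (a), the matrix $F_U=F_U(U^*)$ is symmetric. Write $F_U=D+Q$, where $D$ is block diagonal with the blocks $\nabla_u^2H_i$. By (B.1), $\|Qe\|_\infty\le C\|e\|_1$. If $e$ is supported at one stage, then $\|e\|_1=\sqrt h\|e\|_2$, and so $\|De\|_2\ge(1/M-C\sqrt h)\|e\|_2$. Thus, for large $N$, the singular values of $F_U$ and of every block of $D$ lie in $[1/(2M),C]$.

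Assumption 3 and the Gronwall inequality give $F(U)=F_Ue+O(\|e\|_\infty^2)$ in the maximum norm. Therefore

$$\Gamma(U)-U^*=(I-\eta F_U^2)e+O(\|e\|_\infty^2).$$

Since $F_U^2-D^2=DQ+QF_U$, the linear part $e^+:=(I-\eta F_U^2)e$ satisfies (B.2) for small $\eta$.

In both cases, iteration of (B.2) gives, for sufficiently small $e$,

$$\|\Gamma^q(U)-U^*\|_\infty\le(\kappa^q+Cq\kappa^{q-1})\|e\|_\infty+C(q)\|e\|_\infty^2.$$

Successive substitution in the triangular equations (1) and (2) satisfies

$$\|\tilde z(U)-z(U)\|_\infty\le C\frac{K^{q'}}{q'!}\|z-z(U)\|_\infty,$$

because $h^{q'}\binom N{q'}\le1/q'!$. Put $\epsilon:=\|z-z^*\|_\infty$. The initial input sequence is admissible and within $C\epsilon$ of $U^*$. Comparing the $q$ approximate steps with the exact ones by Lipschitz continuity, we get

$$\|\Phi_l(z)-z^*\|_\infty\le\Big(C(\kappa^q+q\kappa^{q-1})+C(q)\big(K^{q'}/q'!+\epsilon\big)\Big)\epsilon.$$

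Choose first $q$, then $q'$, and then $r$. $\square$

Let $Y^*(t)$ be the list produced by $\Phi_t$ from $z^*(t)$. Each of its members equals $x^*(t)$ or $\lambda^*(t)$. For a given sweep, put $w_i^*:=G_i(Y^*_{[i]}(t))$.

**Lemma B.2.** *There is $r_1>0$ such that each $G_i$ is bounded by $K$ and $C$-Lipschitz within distance $r_1$ of $Y^*_{[i]}(t)$. Let $i,j\in I_t$, $s:=|i-j|h$ and $Z:=Y-Y^*(t)$. If $\|Z_{[i]}\|,\|Z_{[j]}\|\le r_1$, then*

$$\|w_i-w_j\|\le C\big(s^\alpha+\|Y_{[i]}-Y_{[j]}\|\big).\tag{B.3}$$

*In the smooth case, also*

$$\|(w-w^*)_i-(w-w^*)_j\|\le C\big(s^\alpha\|Z_{[j]}\|+\|Z_{[i]}-Z_{[j]}\|\big).\tag{B.4}$$

**Proof.** At $Y^*(t)$, all arguments of $g_i$ in the composition have components of norm at most $M+1/2$. For small $r_1$, the perturbed arguments lie in $\mathscr D$. The first assertion and (B.3) follow from Assumption 2 by induction over the composition.

The same induction shows that the exact intermediate arguments satisfy $\|\zeta_i^*-\zeta_j^*\|\le Cs^\alpha$, since $\|Y^*_{[i]}-Y^*_{[j]}\|\le Cs$. For perturbations $e_i$ of these arguments, write

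$$g_i(\zeta_i^*+e_i)-g_i(\zeta_i^*)=\bar D_ie_i,\qquad\bar D_i:=\int_0^1Dg_i(\zeta_i^*+\tau e_i)\,\mathrm d\tau.$$

Assumption 3 gives $\|\bar D_i-\bar D_j\|\le C(s^\alpha+\|e_i-e_j\|)$. As $\bar D_i$ and $e_j$ are bounded,

$$\|\bar D_ie_i-\bar D_je_j\|\le C\big(s^\alpha\|e_j\|+\|e_i-e_j\|\big).$$

Induction over the composition proves (B.4). $\square$

### B.2. Analysis of the sampled sweeps

Fix a sample $l$, and consider the chain of nodes from the nearest top ancestor of $(0,l)$ down to $(0,l)$. Number its sampled sweeps $\nu=1,2,\dots$ in order of execution, and give all sweeps of top nodes the number $0$.

For a sequence $e$, define

$$[e]:=\|e\|_1\quad(\sigma=0),\qquad[e]:=\max_{j\le j'}\Big\|h\sum_{i=j}^{j'}e_i\Big\|\quad(\sigma=1/2).$$

Both norms dominate the sums $h\sum e_i$ over intervals. Neither increases under restriction to an interval or extension by zero.

In sweep $\nu$, put $\Delta:=w-w'$ and $e_i^\nu:=\Delta_{\iota(B)}-\Delta_i$ for $i\in B$. Let $E_0:=0$ and $E_\nu:=[e^1]+\dots+[e^\nu]$. By (6),

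$$\hat w-w=(\hat w'-w')+e^\nu.$$

Hence every sweep with number at most $\nu$ satisfies

$$[\hat w-w]\le E_\nu.\tag{B.5}$$

The sampling errors thus add along the chain, with no factor lost per level.

**Lemma B.3.** *There are $c_2>0$ and $C$ such that the following holds if $\delta_{\bar k}\le c_2$ and $E_\nu\le c_2$. Let $(k,t)$ be a top node or a node of the chain, and suppose that all sweeps of its parent have numbers at most $\nu$. Then its input, and its trajectories formed by sweeps with numbers at most $\nu$, are within $C(\delta_k+E_\nu)$ of their counterparts in $Y^*(t)$.*

**Proof.** Write $E:=E_\nu$, and suppose that the input of a node has a small error $\epsilon$ in the maximum norm. By (B.5), Lemma B.2 and induction over its boundedly many sweeps, its trajectories differ by at most $CE$ from those of the exact iteration with the same input. They are therefore within $C(\epsilon+E)$ of $Y^*(t)$. If the node is complete, Lemma B.1 bounds its output error by $\epsilon/4+CE$.

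The increments of $z^*(t)$ along the horizon are at most $Kh$. By Assumption 1, passing an output to a child of level $k$, including its continuation by a constant, adds at most $C\delta_k$ to the error.

The input errors of consecutive top nodes thus satisfy $\epsilon^+\le\epsilon/4+C\delta_{\bar k}$, starting from $\epsilon\le h$. They remain below $C\delta_{\bar k}$. Down the chain, the input errors satisfy

$$\epsilon_k\le\epsilon_{k+1}/4+C(\delta_k+E).$$

Since $\delta_{k+1}\le2\delta_k$, induction gives $\epsilon_k\le C(\delta_k+E)$ with a constant independent of $k$. A small $c_2$ keeps all these quantities in the neighborhoods of Lemmas B.1 and B.2, which justifies each step of the induction. $\square$

**Lemma B.4.** *Let sweep $\nu$ belong to level $k$, and write $m:=m_k$ and $E:=E_{\nu-1}$. Condition on the measurements up to the time of its node and on the earlier draws in the chain. If $\delta_{\bar k},E\le c_2$, with $c_2$ sufficiently small, then the conditional $L^p$ norm of $[e^\nu]$ is bounded by each of*

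$$C_p\big(m^{-\alpha-\sigma}+Em^{-1/2}\big),\tag{B.6}$$

$$C_p\big((\delta_k+E)m^{-\gamma\theta}+Em^{-1/2}\big).\tag{B.7}$$

**Proof.** Let $t$ be the time of the node. The conditioning determines $\Delta$ and $E$. The stages $\iota(B)$ are independent of the conditioning variables, even in closed loop, because they affect no input before sample $t$.

Put $s_B:=h|B|$, and let $\operatorname{osc}_B$ denote the diameter of the values of a sequence on $B$. Set $o_B:=s_B\operatorname{osc}_B\Delta$. For $\sigma=0$ we have $[e^\nu]\le\sum_Bo_B$.

For $\sigma=1/2$, the block sums $h\sum_{i\in B}e_i^\nu$ are independent, have mean zero, and have norms at most $o_B$. We use the following inequality (Pinelis, 1994, Theorem 3.5). If a martingale in a Hilbert space starts at zero and has increments bounded by numbers $o_B$, then its maximal norm exceeds $y>0$ with probability at most $2\exp(-y^2/(2\sum o_B^2))$. An interval consists of whole blocks and at most two partial blocks, so the $L^p$ norm of $[e^\nu]$ is at most $C_p(\sum o_B^2)^{1/2}$.

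It remains to bound the vector $(o_B)$, in $\ell^1$ for $\sigma=0$ and in $\ell^2$ for $\sigma=1/2$. Blocks with one stage have $o_B=0$. The others have $s_B\le2/m$. On the second and third pieces they also have $s_B\le C\delta_k/m$, because those pieces contain at most $6\cdot2^k$ stages each.

Every trajectory $y$ entering $w$ or $w'$ was formed by an earlier sweep of the node, its parent or its grandparent. Let $v$ and $\hat v$ be the signal and the surrogate of that sweep. Then $y_{i+1}-y_i=\pm h\hat v_i$ on the horizon of the forming node, and $y_{i+1}-y_i=0$ beyond it. Let $\rho_B$ be the sum of $[(\hat v-v)1_B]$ over these boundedly many sweeps. By (B.5),

$$\rho_B\le CE,\qquad\text{and}\qquad\sum_B\rho_B\le CE\ \text{ if }\sigma=0.\tag{B.8}$$

By Lemma B.3 and Assumption 1, the lists involved are within $C(\delta_k+E)$ of $Y^*(t)$ at common indices. Since $\|v_i\|\le K$, the sequence $(y_i,y_{i+1})$ has oscillation at most $C(s_B+\rho_B)$ on $B$. No block crosses the end of $I_{t'}$, where $w'$ drops to zero. Hence (B.3) gives, on every block,

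$$\operatorname{osc}_B\Delta\le C(s_B^\alpha+\rho_B).\tag{B.9}$$

On the first piece, both $w$ and $w'$ are within $C(\delta_k+E)$ of $w^*$. Therefore

$$\operatorname{osc}_B\Delta\le C(\delta_k+E).\tag{B.10}$$

This piece lies in the horizons of all three nodes, and each $v$ is within $C(\delta_k+E)$ of its exact counterpart at time $t$. The oscillation of $(y-y^*)_{[i]}$ on $B$ is thus at most $C(s_B(\delta_k+E)+\rho_B)$. In the smooth case, applying (B.4) to $w$ and to $w'$ improves (B.10) to

$$\operatorname{osc}_B\Delta\le C\big((\delta_k+E)s_B^\alpha+\rho_B\big).\tag{B.11}$$

There are at most $3m$ blocks. Entries bounded by $y/m$ therefore have norm at most $3ym^{-\sigma}$. By (B.8), the entries $s_B\rho_B$ have norm at most $CEm^{-1/2}$.

Using (B.9) on all blocks gives (B.6). For (B.7), use (B.10) or (B.11) on the first piece. On the other pieces use (B.9) and $s_B^{1+\alpha}\le C\delta_km^{-1-\alpha}$. The claim follows because $\gamma\theta=\sigma$ in the general case and $\gamma\theta=\alpha+\sigma$ in the smooth case. $\square$

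### B.3. Analysis of the entire algorithm

**Proof of Theorem 5.** We first bound the cost. A node of level $k<\bar k$ needs at most $Cm_k$ evaluations, and a top node at most $CN$. Choose

$$W:=\Big\lceil CN2^{-\bar k}+C\sum_{k<\bar k}m_k2^{-k}\Big\rceil.$$

In the $2^k$ samples starting at a positive multiple of $2^k$, the released nodes of levels at most $k$ require at most $2^kW$ evaluations in total. They have priority over all higher levels. By induction in time, no earlier work of these levels remains, and the required parents are finished. Hence every node $(k,t)$ is finished before sample $t+2^k$.

For $\gamma<1$, we have $N2^{-\bar k}\le2W_*$ and $\beta>1$. The ratio $m_k2^{-k}$ is at most $2W_*(2^k/P_*)^{\beta-1}$ for $2^k<P_*$, and at most $2W_*(2^k/P_*)^{-1/2}$ otherwise. Both series are geometric. For $\gamma=1$ the sum is at most $2\bar k^{1+1/\theta}$, and for $\gamma>1$ it is bounded because $\beta<1$. Thus $W\le CW_*$.

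Each evaluation is accompanied by $O(\log N)$ vector operations, as explained in Section 4.2. The initialization consists of $O(\log N)$ iterations of cost $O(N)$ each.

To bound the error, stop the accumulated sampling error when it exceeds $c_2$:

$$\tilde E_0:=0,\qquad\tilde E_\nu:=\tilde E_{\nu-1}+1_{\{\tilde E_{\nu-1}\le c_2\}}[e^\nu].$$

Use (B.6) when $\gamma<1$ and $2^k\ge P_*$. Use (B.7) otherwise, in which case $\gamma>0$. Minkowski's inequality gives

$$\|\tilde E_\nu\|_{L^p}\le(1+C_pm_k^{-c})\|\tilde E_{\nu-1}\|_{L^p}+C_p\varrho_k,\tag{B.12}$$

where $\varrho_k:=m_k^{-\alpha-\sigma}$ in the first alternative and $\varrho_k:=h^\theta(2^k/m_k^\gamma)^\theta$ in the second.

The choices in Appendix A satisfy $m_k\ge2^{k\min\{1/2,\beta\}}$, and each level has a bounded number of sweeps. The product of the factors in (B.12) is therefore bounded. The terms $\varrho_k$ satisfy the following estimates.

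- If $\gamma<1$ and $2^k<P_*$, then $\varrho_k\le h^\theta(2^k/P_*)^{\theta(1-\beta\gamma)}$, with $\beta\gamma<1$.
- If $\gamma<1$ and $P_*\le2^k<2^{\bar k}$, then $N_*<N$, because $2^{\bar k}\le P_*N/N_*$. Hence $\alpha+\sigma>\theta$ and $N_*^{-\alpha-\sigma}=h^\theta$. This gives $\varrho_k\le h^\theta(2^k/P_*)^{-\theta/2}$.
- If $\gamma=1$, then $\varrho_k\le h^\theta/\bar k$.
- If $\gamma>1$, then $\varrho_k\le h^\theta2^{-k\theta(\beta\gamma-1)}$, with $\beta\gamma>1$.

In all cases $\sum_{k<\bar k}\varrho_k\le Ch^\theta$. The final value $\tilde E$ thus satisfies $\|\tilde E\|_{L^p}\le C_ph^\theta$.

The nearest top ancestor of $(0,l)$ has time at least $l-3\cdot2^{\bar k}$. By Assumption 1 and Lemma B.3 with $\nu=0$, a sufficiently large $C_0$ makes the ball in Step (3) of Algorithm 2 contain $\lambda^*_{l+1}(l)$. We take $\delta_{\bar k}$ so small that $2r_0\le1$. The projection does not increase the distance to $\lambda^*_{l+1}(l)$, and it leaves a distance of at most $2r_0$. Since $\pi_l$ is Lipschitz, the input error is always at most $C\delta_{\bar k}$. For $\gamma<1$ this proves the last assertion of the theorem.

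If $\tilde E\le c_2$, no stopping has occurred, and Lemma B.3 at level $0$ gives

$$\|u_{(l)}-u_l^*(l)\|\le C(h^\theta+\tilde E).$$

If $\tilde E>c_2$, the same inequality follows from the bound $C\delta_{\bar k}\le C\tilde E/c_2$. Taking $L^p$ norms proves the error estimate. The input is admissible because $\pi_l$ takes values in $\Omega_l$. $\square$
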